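# A Short Convergence Proof for a Derivative-Free Mixed-Integer Penalty Method, with the Sharp Range of Penalty Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained convergence proof for the derivative-free linesearch algorithm of Liuzzi, Lucidi and Rinaldi for constrained mixed-integer problems. The assumptions on the problem are theirs: finite bounds, smoothness in the continuous variables, a Mangasarian–Fromovitz-type condition, and a regularity condition on discrete neighbors. Their theorem asserts that the limit points of a specified subsequence are stationary for every penalty exponent $q>1$. We prove this for every $q>1$ when the penalty parameter stays away from zero, and for every $q>(1+\sqrt5)/2$ when it tends to zero. In the remaining case the assertion is false, as a linear example shows, although feasibility and discrete optimality still hold. Changing one exponent in the updating test restores the whole conclusion for every $q>1$.

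**Keywords** Mixed integer nonlinear programming · Derivative-free optimization · Sequential penalty methods

**Mathematics Subject Classification** 90C11 · 90C30 · 90C56

## 1 Introduction

Design problems based on simulation often combine integer variables with functions whose derivatives cannot be computed. Coordinate linesearches are a natural tool for such problems. In [2], Lucidi and Sciandrone analyzed a method of this kind for bound constraints. In [3], nonlinear constraints were added by means of a sequential penalty, and in [4], integer variables were added by means of a discrete search. In [1], Liuzzi, Lucidi and Rinaldi combined the two extensions in Algorithm DFL. Their main result, [1, Theorem 3.1], states that the limit points of a specified subsequence of the iterates are stationary. Its proof consists of four lemmas and three propositions, and refers to [3] for the behavior of the stepsizes, for continuous stationarity, and for the convergence of the multiplier estimates.

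The closest later analyses known to us concern other algorithms. In [5, 6], penalty terms are combined with a logarithmic barrier for smooth continuous problems, and the proofs again rest on technical appendices. In [7], nonsmooth mixed-integer problems are treated by an exact penalty. In [8], the penalty-barrier approach is carried over to mesh adaptive direct search.

In this paper, we prove the convergence of Algorithm DFL from the assumptions of [1], using only compactness and the mean value theorem. Two observations shorten the argument.

- We normalize the constraint violations rather than the multiplier estimates. The rescaled gradients of the penalty function then have the same limit at all the points sampled in an iteration. This one limit gives feasibility, multipliers and complementarity. No inequality comparing multiplier estimates at different points is needed, and neither is a separate boundedness theorem.
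- In a failed discrete search, the penalty term at the trial point is eventually no larger than at the current point, provided that the trial points approach a feasible neighbor. Both terms can then be dropped, so one need not prove that they tend to zero.

Several ingredients are known. Normalizing a penalty gradient to obtain a Fritz John condition goes back to McShane [9]; see also [10], and [6] for a derivative-free use. Lemmas 3.1 and 3.2 are condensed versions of standard linesearch arguments [1–3]; compare [5, Propositions 3.2 and 4.3]. The scale $\sigma_k$ used below corresponds to the penalty parameter of [6], where the stepsizes are also required to be small relative to it.

The statement in [1] needs one correction. It allows every penalty exponent $q>1$, but its part (ii), in which the penalty parameter tends to zero, is false for $1<q\le(1+\sqrt5)/2$. We prove part (i) for all $q>1$, and part (ii) for all $q>(1+\sqrt5)/2$, which includes the quadratic penalty. Feasibility and discrete optimality are proved for all $q>1$. The second algorithm of [1], EDFL, is not considered here.

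Section 2 fixes the notation and the assumptions. Section 3 contains the algorithm and the convergence proof, Sect. 4 the counterexample, and Sect. 5 some final comments.

## 2 Definitions and Notations

The problem under study is

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad l\le x\le u,\quad x_i\in\mathbb Z\ \ (i\in I_z),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, the bounds $l_i<u_i$ are finite, and $I_c:=\{1,\dots,n\}\setminus I_z$ is nonempty. The subscripts $c$ and $z$ select the continuous and the discrete components of a vector. The functions $f$ and $g_j$ are continuously differentiable in $x_c$, with gradients $\nabla_cf$ and $\nabla_cg_j$. We write $e_i$ for the coordinate vectors, $g_j^+:=\max\{0,g_j\}$, and

$$\mathcal X:=\{x:l\le x\le u\},\qquad\mathcal F:=\{x\in\mathcal X:g(x)\le0\},\qquad\mathcal Z:=\{x:x_i\in\mathbb Z,\ i\in I_z\},$$

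$$\mathcal B_z(x):=\{x\}\cup\{x\pm e_i:i\in I_z\}.$$

The set $\mathcal X\cap\mathcal Z$ is a finite union of compact boxes, one for each value of $x_z$. On each of them, $f$ and $g$ are bounded and Lipschitz continuous.

The following assumptions are those of [1], and are in force throughout.

**Assumption 2.1** At each $x\in\mathcal X$ there is a vector $\hat d$ such that $\hat d_z=0$, $\hat d_i\ge0$ if $x_i=l_i$, $\hat d_i\le0$ if $x_i=u_i$, and

$$\nabla_cg_j(x)^T\hat d_c<0\quad\text{whenever }g_j(x)\ge0.$$

**Assumption 2.2** At least one of the following holds.

(i) The function $g$ depends only on $x_c$.

(ii) Whenever $w_k,\tilde w_k\in\mathcal X\cap\mathcal Z$ satisfy $\tilde w_k\in\mathcal B_z(w_k)\setminus\{w_k\}$ and $w_k\to\bar w\in\mathcal F\cap\mathcal Z$, either $\tilde w_k\in\mathcal F$ for all large $k$, or $\tilde w_k\notin\mathcal F$ for all large $k$.

**Definition 2.1** (*Stationary point*) A point $x^\star\in\mathcal F\cap\mathcal Z$ is stationary for Problem (1) if, for some $\lambda\in\mathbb R^m$,

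$$\Big(\nabla_cf(x^\star)+\sum_{j=1}^m\lambda_j\nabla_cg_j(x^\star)\Big)^T(x-x^\star)_c\ge0\qquad\forall\,x\in\mathcal X,\tag{2}$$

$$\lambda\ge0,\qquad\lambda^Tg(x^\star)=0,\tag{3}$$

$$f(x^\star)\le f(x)\qquad\forall\,x\in\mathcal B_z(x^\star)\cap\mathcal F.\tag{4}$$

For a fixed $q>1$, the penalty function is

$$P(x;\epsilon):=f(x)+\frac1\epsilon\sum_{j=1}^m g_j^+(x)^q.$$

It is continuously differentiable in $x_c$.

## 3 Analysis of the Linesearch Algorithm

### 3.1 Algorithm DFL

The continuous and the discrete search of [1] can be described together. Given $y\in\mathcal X\cap\mathcal Z$ and $d=\pm e_i$, let $\bar\alpha(d)$ be the largest $t\ge0$ with $y+td\in\mathcal X\cap\mathcal Z$. At iteration $k$, a step $t$ along $d$ is *accepted* if $t>0$ and

$$P(y+td;\epsilon_k)\le P(y;\epsilon_k)-\begin{cases}\gamma t^2,&i\in I_c,\\ \xi_k,&i\in I_z.\end{cases}$$

Otherwise it is *rejected*.

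> **Search along coordinate $i$, from $y$, with tentative step $\tilde\alpha$**
>
> 1. Try the step $\min\{\tilde\alpha,\bar\alpha(d)\}$ along the two directions $d=\pm e_i$ in turn. If both trials are rejected, the search *fails* and returns $\alpha=0$. Otherwise, let $(\alpha,d)$ be the first accepted trial.
> 2. Put $\kappa:=1/\delta$ if $i\in I_c$, and $\kappa:=2$ if $i\in I_z$. While $\alpha<\bar\alpha(d)$ and the step $\min\{\kappa\alpha,\bar\alpha(d)\}$ along $d$ is accepted, replace $\alpha$ by that step. Return $(\alpha,d)$.

The search terminates, because the step grows geometrically until it reaches $\bar\alpha(d)$. The order of the two directions plays no role in this paper.

> **Algorithm DFL**
>
> **Data.** $p,q>1$; $\theta,\delta\in\,]0,1[$; $\gamma,\epsilon_0,\xi_0>0$; $\eta_0\in\mathbb R$; $x_0\in\mathcal X\cap\mathcal Z$; $\tilde\alpha_0^i>0$ for $i\in I_c$; $\tilde\alpha_0^i=1$ for $i\in I_z$.
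>
> **For** $k=0,1,\dots$
>
> 1. Set $y_k^1:=x_k$. For $i=1,\dots,n$, search along coordinate $i$ from $y_k^i$ with tentative step $\tilde\alpha_k^i$, and call the returned step $\alpha_k^i$.
>    - If the search succeeds along $d$, set $y_k^{i+1}:=y_k^i+\alpha_k^id$ and $\tilde\alpha_{k+1}^i:=\alpha_k^i$.
>    - If it fails, set $y_k^{i+1}:=y_k^i$. Set $\tilde\alpha_{k+1}^i:=\theta\tilde\alpha_k^i$ if $i\in I_c$, and $\tilde\alpha_{k+1}^i:=\max\{1,\lfloor\tilde\alpha_k^i/2\rfloor\}$ if $i\in I_z$.
> 2. Put $k$ in the set $K_\xi$ if $\alpha_k^i=0$ and $\tilde\alpha_k^i=1$ for all $i\in I_z$. Put $k$ in the set $K_\epsilon$ if, in addition,
> $$\Delta_k:=\max_{i\in I_c}\max\{\alpha_k^i,\tilde\alpha_k^i\}\le\epsilon_k^p\quad\text{and}\quad\|g^+(x_k)\|>\eta_k.$$
> 3. Set $\xi_{k+1}:=\theta\xi_k$ if $k\in K_\xi$, and $\xi_{k+1}:=\xi_k$ otherwise. Set $\epsilon_{k+1}:=\theta\epsilon_k$ if $k\in K_\epsilon$, and $\epsilon_{k+1}:=\epsilon_k$ otherwise. Set $\eta_{k+1}:=\theta\eta_k$.
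> 4. Choose any $x_{k+1}\in\mathcal X\cap\mathcal Z$ with $P(x_{k+1};\epsilon_k)\le P(y_k^{n+1};\epsilon_k)$.

**The algorithm of [1] is the case $p=q$.** We have resolved two notational slips in its pseudocode in the intended way: the expansion follows the accepted direction, and the test defining $K_\xi$ requires that no discrete variable has moved in Step 1.

The sequence $\{\epsilon_k\}$ is nonincreasing. We set

$$\bar\epsilon:=\lim_{k\to\infty}\epsilon_k,\qquad K:=\begin{cases}K_\xi,&\text{if }\bar\epsilon>0,\\K_\epsilon,&\text{if }\bar\epsilon=0.\end{cases}$$

### 3.2 Preliminary Convergence Results

**Lemma 3.1** *The set $K$ is infinite, $\xi_k\to0$, and $\Delta_k\to0$ along $K$. If $\bar\epsilon>0$, then also $g^+(x_k)\to0$ along $K$.*

*Proof* If $\bar\epsilon=0$, then $K_\epsilon$ is infinite, and $\Delta_k\le\epsilon_k^p\to0$ on it.

If $\bar\epsilon>0$, then $\epsilon_k=\bar\epsilon$ from some iteration on. Afterwards, no move increases $P(\cdot;\bar\epsilon)$, which is bounded below, so the decrease per iteration tends to zero. For $i\in I_c$, this gives $\alpha_k^i\to0$. The inequality $\tilde\alpha_{k+1}^i\le\theta\tilde\alpha_k^i+\alpha_k^i$ then gives $\Delta_k\to0$.

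If $K_\xi$ were finite, $\xi_k$ would be eventually constant, so all discrete searches would eventually fail. Their tentative steps would fall to $1$, and every large $k$ would be in $K_\xi$, a contradiction. For large $k\in K_\xi$, we have $\Delta_k\le\epsilon_k^p$ and $k\notin K_\epsilon$. Hence $\|g^+(x_k)\|\le\eta_k\to0$.

In both cases $K_\xi$ is infinite, so $\xi_k\to0$. □

For the rest of this section, fix a limit point $x^\star\in\mathcal X\cap\mathcal Z$ of $\{x_k\}_K$. All limits are taken along an infinite subset of $K$ on which $x_k\to x^\star$ and $(x_k)_z=x^\star_z$.

Call a sequence of points $v_k\in\mathcal X$ *adjacent* if $(v_k)_z=x_z^\star$ and $\|v_k-x_k\|=O(\Delta_k)$. By Lemma 3.1 and Lipschitz continuity, such a sequence satisfies

$$v_k\to x^\star,\qquad g^+(v_k)=g^+(x_k)+O(\Delta_k).\tag{5}$$

Since $K\subseteq K_\xi$, each sequence $\{y_k^i\}$ is adjacent. Finally, let

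$$D^\star:=\{e_i:i\in I_c,\ x_i^\star<u_i\}\cup\{-e_i:i\in I_c,\ x_i^\star>l_i\}.$$

**Lemma 3.2** *For each $d\in D^\star$, there is an adjacent sequence $\{v_k\}$ such that, for large $k$,*

$$\nabla_cP(v_k;\epsilon_k)^Td_c\ge-\gamma\Delta_k/\delta.$$

*Proof* Let $d=\pm e_i$ and $\psi(t):=P(y_k^i+td;\epsilon_k)$. Since $y_k^i\to x^\star$ and $\Delta_k\to0$, we have $\bar\alpha(d)>\Delta_k/\delta$ at $y_k^i$ for large $k$.

If the search moved along $-d$, then $\psi(0)-\psi(-\alpha_k^i)>0$. Otherwise, it rejected a step $t\in\,]0,\Delta_k/\delta]$ along $d$, namely $t=\tilde\alpha_k^i$ if it failed and $t=\alpha_k^i/\delta$ if it moved along $d$. Then $\psi(t)-\psi(0)>-\gamma t^2$.

In either case, the mean value theorem gives $\tau$ with $|\tau|\le\Delta_k/\delta$, $y_k^i+\tau d\in\mathcal X$, and $\psi'(\tau)\ge-\gamma\Delta_k/\delta$. Take $v_k:=y_k^i+\tau d$. □

### 3.3 Main Convergence Results

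We deal with feasibility and the continuous variables in one argument, and then with the discrete variables.

**Proposition 3.1** *The point $x^\star$ belongs to $\mathcal F$. If $\bar\epsilon>0$ or $p(q-1)>1$, then (2) and (3) hold for some $\lambda$.*

*Proof* We may assume that $x^\star\notin\mathcal F$, or $\bar\epsilon>0$, or $p(q-1)>1$, since otherwise there is nothing to prove. Put

$$\sigma_k:=\epsilon_k^{1/(q-1)},\qquad s_k:=\sigma_k+\sum_{j=1}^mg_j^+(x_k).$$

Then $\Delta_k/s_k\to0$. Indeed, $s_k$ stays away from zero if $x^\star\notin\mathcal F$ or $\bar\epsilon>0$, and in the remaining case $\Delta_k/s_k\le\epsilon_k^{\,p-1/(q-1)}\to0$.

Pass to a subsequence on which

$$\frac1{s_k}\big(\sigma_k,g_1^+(x_k),\dots,g_m^+(x_k)\big)\to(a_0,a_1,\dots,a_m).$$

These limits are nonnegative and sum to $1$. Moreover, $a_j=0$ for every constraint with $g_j(x^\star)<0$.

For *every* adjacent sequence, (5) gives $g_j^+(v_k)/s_k\to a_j$. Therefore

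$$\Big(\frac{\sigma_k}{s_k}\Big)^{q-1}\nabla_cP(v_k;\epsilon_k)=\Big(\frac{\sigma_k}{s_k}\Big)^{q-1}\nabla_cf(v_k)+q\sum_{j=1}^m\Big(\frac{g_j^+(v_k)}{s_k}\Big)^{q-1}\nabla_cg_j(v_k)$$

converges to the same vector

$$w:=a_0^{q-1}\nabla_cf(x^\star)+q\sum_{j=1}^ma_j^{q-1}\nabla_cg_j(x^\star).$$

Since $0<\sigma_k/s_k\le1$, Lemma 3.2 yields $w^Td_c\ge0$ for all $d\in D^\star$. Let $\hat d$ be given by Assumption 2.1 at $x^\star$. The vectors $\hat d_c$ and $(x-x^\star)_c$, $x\in\mathcal X$, are nonnegative combinations of these $d_c$, so

$$w^T\hat d_c\ge0,\qquad w^T(x-x^\star)_c\ge0\quad\forall\,x\in\mathcal X.\tag{6}$$

If $a_0=0$, then some other $a_j$ is positive, and Assumption 2.1 gives $w^T\hat d_c<0$, contrary to (6). Thus $a_0>0$, and so $g^+(x_k)=O(\sigma_k)$. This gives $g^+(x_k)\to0$ when $\bar\epsilon=0$, and Lemma 3.1 does so when $\bar\epsilon>0$. Hence $x^\star\in\mathcal F$.

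Set $\lambda_j:=q(a_j/a_0)^{q-1}$. Then (3) holds, and dividing the second inequality in (6) by $a_0^{q-1}$ gives (2). □

**Proposition 3.2** *The point $x^\star$ satisfies (4).*

*Proof* Let $x^\star+d\in\mathcal F$, with $d=\pm e_i$ and $i\in I_z$. Then $y_k^i+d\in\mathcal X\cap\mathcal Z$. Since $k\in K_\xi$, this unit step was tried and rejected:

$$P(y_k^i+d;\epsilon_k)>P(y_k^i;\epsilon_k)-\xi_k.\tag{7}$$

Under Assumption 2.2(i), the penalty terms on the two sides are equal.

Under Assumption 2.2(ii), the penalty term on the left vanishes for large $k$. To see this, apply the assumption to the sequence that alternates the points $y_k^i$ with $x^\star$, and to its translate by $d$. The first sequence tends to $x^\star$, which is feasible by Proposition 3.1. The second contains the feasible point $x^\star+d$ infinitely often, so it is eventually feasible.

In both cases, (7) implies $f(y_k^i+d)>f(y_k^i)-\xi_k$ for large $k$. In the limit, $f(x^\star+d)\ge f(x^\star)$. □

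**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $p,q>1$. In every run of Algorithm DFL, $\{x_k\}_K$ has limit points, and each of them belongs to $\mathcal F\cap\mathcal Z$ and satisfies (4). Moreover:*

*(i) if $\bar\epsilon>0$, all limit points of $\{x_k\}_{K_\xi}$ are stationary for Problem (1);*

*(ii) if $\bar\epsilon=0$ and $p(q-1)>1$, all limit points of $\{x_k\}_{K_\epsilon}$ are stationary for Problem (1).*

*For $p=q$, the inequality in (ii) is equivalent to $q>(1+\sqrt5)/2$.*

*Proof* The set $K$ is infinite by Lemma 3.1, and $\mathcal X\cap\mathcal Z$ is compact. Apply Propositions 3.1 and 3.2 to each limit point. □

## 4 Sharpness of the Exponent Condition

The inequality in Theorem 3.1(ii) cannot be weakened, even for linear problems.

**Proposition 4.1** *Let $p,q>1$ and $p(q-1)\le1$. There are a linear instance of Problem (1) satisfying Assumptions 2.1 and 2.2, and a run of Algorithm DFL on it, such that $\epsilon_k\to0$ and $\{x_k\}$ converges to a nonstationary point. In particular, [1, Theorem 3.1(ii)] fails for every $1<q\le(1+\sqrt5)/2$.*

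*Proof* The hypotheses give $0<q-1/p\le1$ and $q<2$. Define

$$t_k:=2^{-k},\qquad r_k:=1+\lfloor(k-1)/p\rfloor,\qquad c_k:=2^{r_k}t_k^q.$$

Then $r_0=0$. Also, $r_{k+1}=r_k+1$ if $k\ge pr_k$, and $r_{k+1}=r_k$ otherwise. Since $|r_k-k/p|\le1$,

$$\tfrac12t_k\le\tfrac12t_k^{q-1/p}\le c_k\le2t_k^{q-1/p}.\tag{8}$$

Hence the sequence given by $b_0:=0$ and $b_{k+1}:=b_k+2\cdot4^{-q}c_k$ increases to a finite limit $b$.

*The problem.* Write $(x)_i$ for the components of $x$. Take $n=4$, $m=1$, $I_z=\{4\}$, and

$$f(x):=-\tfrac12(x)_2,\qquad g(x):=(x)_1+(x)_2+(x)_3,$$

$$l:=(0,-b-1,-b-1,0),\qquad u:=(2,b+1,b+1,1).$$

Assumption 2.2(i) holds. Assumption 2.1 holds with $\hat d_c:=(l-x)_c$, because $\nabla_cg(x)^T\hat d_c=g(l)-g(x)<0$ whenever $g(x)\ge0$.

*The run.* Take $\theta=\delta=\gamma=1/2$ and $\xi_0=1$. We show by induction that there is a run with

$$x_k=(t_k/2,\,b_k,\,-b_k,\,0),\qquad(\tilde\alpha_k^1,\dots,\tilde\alpha_k^4)=(t_k,t_k,t_k,1),\qquad\epsilon_k=2^{-r_k},\qquad\eta_k=t_k/4.\tag{9}$$

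For $k=0$, this defines the remaining data. Suppose that (9) holds at iteration $k$.

- *Coordinate 1.* A step along $e_1$ increases $P$. The trial step along $-e_1$ is $t_k/2$ and reaches the bound. By (8), it decreases $P$ by $2^{-q}c_k\ge t_k/8\ge\gamma(t_k/2)^2$, so it is accepted. Thus $\alpha_k^1=\tilde\alpha_{k+1}^1=t_{k+1}$ and $y_k^2=(0,b_k,-b_k,0)$.
- *Coordinates 2 and 3.* From $y_k^2$, the steps $t_k$ along $e_2,-e_2,e_3,-e_3$ stay in $\mathcal X$. They change $P$ by $c_k-t_k/2$, $t_k/2$, $c_k$ and $0$, respectively. These numbers are nonnegative by (8), so both searches fail and their tentative steps are halved.
- *Coordinate 4.* The search fails, since $P$ does not depend on $(x)_4$. Thus $y_k^5=y_k^2$ and $k\in K_\xi$.
- *Steps 2 and 3.* We have $\Delta_k=t_k$ and $g^+(x_k)=t_k/2>\eta_k$. So $k\in K_\epsilon$ exactly when $k\ge pr_k$, and $\epsilon_{k+1}=2^{-r_{k+1}}$.
- *Step 4.* The point $x_{k+1}$ prescribed by (9) is admissible, because
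$$P(x_{k+1};\epsilon_k)=-\tfrac12b_{k+1}+4^{-q}c_k=-\tfrac12b_k=P(y_k^5;\epsilon_k).$$

This completes the induction. Hence $\epsilon_k\to0$ and $x_k\to(0,b,-b,0)$. The second and third components of the limit lie strictly between their bounds. Condition (2) would therefore require both $-\tfrac12+\lambda=0$ and $\lambda=0$, which is impossible. □

The example also locates the gap in [1]. Proposition 7.1 of that paper derives stationarity from samples taken within a distance $o(\epsilon_k)$ of $x_k$. The samples above meet this requirement, since $t_k/\epsilon_k\le2t_k^{1-1/p}\to0$. However, the gradient of $P$ can change by a fixed amount over a distance $\sigma_k=\epsilon_k^{1/(q-1)}$, which is itself $o(\epsilon_k)$ when $q<2$.

## 5 Conclusions

Under the assumptions of [1], the convergence of Algorithm DFL follows from two elementary facts about the searches and one normalized limit. For the algorithm as published, stationarity of the selected limit points is guaranteed for all problems and runs exactly when $q>(1+\sqrt5)/2$. For smaller $q>1$, the guarantee is recovered by using the test $\Delta_k\le\epsilon_k^p$ with $p>1/(q-1)$.

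The counterexample uses the free choice of $x_{k+1}$ in Step 4, which the theorem of [1] allows. We have not determined whether the exponent condition remains necessary when one always takes $x_{k+1}=y_k^{n+1}$.
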